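\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\mathsf d}
\newcommand{\ee}{\mathsf e}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The spectral gap of the Swapping Algorithm]
{Exact asymptotics for the spectral gap of the Swapping Algorithm on the
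Blume-Emery-Griffiths model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10; Secondary: 60K35}

\begin{abstract}
We determine the spectral gap of the Swapping Algorithm (Parallel Tempering) on
the mean-field Blume-Emery-Griffiths model up to a factor $1+o(1)$, at every
temperature below a continuous phase transition. For $N$ spins and $M\asymp N$
equidistant inverse temperatures, the inverse gap is asymptotic to an explicit
multiple of $MN^2\log N$ if the transition is of second order, and of
$MN^{7/3}$ if it is tricritical. In the first case Ebbers, Kn\"opfel, L\"owe
and Vermet had bounded the inverse gap by an unspecified polynomial. The second
case is the borderline between their theorems on rapid and on torpid mixing.
We also show that the gap of Simulated Tempering is of order $N^{-3}$ in both
cases.
\end{abstract}

\maketitle

\section{Introduction}

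A Metropolis chain with local moves needs exponentially many steps to pass
between the phases of a mean-field spin system at low temperature. Two common
remedies let the temperature vary. In Simulated Tempering \cite{MP} one
configuration moves along a ladder of temperatures. In the Swapping Algorithm
\cite{Geyer} each temperature carries its own configuration, called a replica,
and neighboring replicas are exchanged.

The rigorous theory of these algorithms is mainly concerned with the distinction
between polynomial and exponential time. Madras and Zheng \cite{MZ} proved rapid
mixing of the Swapping Algorithm for the Curie-Weiss model. Bhatnagar and Randall
\cite{BR} proved torpid mixing for the three-state mean-field Potts model and
attributed it to the first order transition of that model. General conditions
for both types of behavior are due to Woodard, Schmidler and Huber
\cite{WSH1,WSH2}, whose lower bound on the gap was improved by Lee and Shen
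\cite{LS}. More recently, Son \cite{Son} obtained bounds that are polynomial in
the temperature for multimodal Gibbs measures. Rudzis \cite{Rudzis} bounded the
gap in terms of the partition function, by a recursion over the number of
replicas, and deduced a polynomial relaxation time for the mean-field Potts model
with a modified family of tempered measures. To our knowledge, none of the
available bounds identifies the polynomial order of the gap for a spin system
that is tempered through a phase transition.

The work closest to ours is that of Ebbers, Kn\"opfel, L\"owe and Vermet
\cite{EKLV} on the mean-field Blume-Emery-Griffiths (BEG) model. The phase
diagram of this model was established in \cite{EOT}, and its Glauber dynamics was
analyzed in \cite{KOT}. It has an interaction parameter $K$ with a tricritical
value $K_c$, at which the transition changes from first to second order. In
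\cite{EKLV} the Swapping Algorithm is shown to be slow below the first order
transition. For $K>K_c$ the inverse of its gap is bounded by a polynomial, which
the authors do not make explicit and do not expect to be sharp. The value $K=K_c$
is not treated there.

In this paper we compute the asymptotics of the gap of the same chain, including
the constant, for all $K\ge K_c$ and all temperatures below the critical one. If
the replicas simply diffused along a ladder of length $M\asymp N$, the relaxation
time would be of order $N^3$. We find that it is larger by a factor of order
$\log N$ for $K>K_c$, and of order $N^{1/3}$ for $K=K_c$. Additional swap moves
do not even improve the constant. A slowing down of replicas near a critical
point is known from simulations \cite{BNJ}. For a different algorithm,
flat-histogram sampling of the Curie-Weiss model, a logarithmic correction to
first-passage times was found in \cite{Wu}.

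The decomposition theorems used in \cite{MZ,EKLV} lose powers of $N$, so we
proceed differently. Following Bauerschmidt and Bodineau \cite{BB} (see also
\cite{BM}), we write the Gibbs measure as a mixture of product measures and
transfer Dirichlet forms to the one-dimensional mixing variable. Its scaling near
the critical and tricritical points is known from \cite{CEO}. We reduce $M+1$
replicas to one by a martingale decomposition in the spirit of Lu and Yau
\cite{LY}. From \cite{BR,EKLV} we take the idea that a metastable mode is
harmless if its weight decreases along the ladder. The main work is to carry out
these steps without losing a constant factor.

Section 2 defines the two algorithms. Section 3 introduces the model and states
the results, which are proved in Sections 4 and 5. Appendix A collects general
inequalities, and Appendix B contains the analysis of the free energy.

\section{Simulated Tempering and Swapping}

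We use the algorithms in the form given in \cite{EKLV}. For a kernel $P$ that is
reversible with respect to $\pi$ put
\[
\cE_P(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(y)-f(x))^2,\qquad
\Gap(P)=\inf_{f\text{ nonconstant}}\frac{\cE_P(f)}{\Var_\pi f}.
\]
All kernels below are positive semidefinite, so this is also the absolute
spectral gap. We write $\mu(f)$ for $\int f\,d\mu$.

Let $H$ be a function on a finite set $\Omega$ and
$\pi_b(\sigma)=e^{bH(\sigma)}/Z(b)$. Given a symmetric base chain $\mathcal K$
with holding probability $1/2$, the Metropolis chain for $\pi_b$ is
\[
T_b(\sigma,\sigma')=\mathcal K(\sigma,\sigma')
\min\{1,e^{b(H(\sigma')-H(\sigma))}\},\qquad\sigma'\ne\sigma .
\]
The target is $\pi_\beta$. Put $\delta=\beta/M$ and $\beta_j=j\delta$. An integer
subscript $j$ in place of $b$ always stands for $\beta_j$, as in $\pi_j$ and
$T_j$, and $Z_j=Z(\beta_j)$.

\subsection{Simulated Tempering}
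The state space is $\Omega\times\{0,\dots,M\}$, with the measure
$\pi_j(\sigma)/(M+1)$. The kernel $P_\st$ keeps $j$ and updates $\sigma$ by
$T_j$. The kernel $Q_\st$ keeps $\sigma$, proposes each admissible $j'=j\pm1$
with probability $\frac1{2(M+1)}$, and accepts with probability
$\min\{1,\pi_{j'}(\sigma)/\pi_j(\sigma)\}$. The algorithm is $Q_\st P_\st Q_\st$.

\subsection{Swapping}
The state space is $\Omega^{M+1}$, with the measure
$\pi(x)=\prod_{j=0}^M\pi_j(x_j)$. The kernel $P$ holds with probability $1/2$.
Otherwise it picks $j\in\{0,\dots,M\}$ uniformly and updates $x_j$ by $T_j$. The
kernel $Q$ also holds with probability $1/2$. Otherwise it picks
$j\in\{0,\dots,M-1\}$ uniformly, proposes the state $(j,j+1)x$ in which $x_j$ and
$x_{j+1}$ are exchanged, and accepts with probability
$\min\{1,\pi((j,j+1)x)/\pi(x)\}$. The algorithm is $QPQ$.

\section{Results}

The mean-field BEG model is given by $\Omega=\{-1,0,1\}^N$ and
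\[
H=-R+\frac KN S^2,\qquad S(\sigma)=\sum_{l=1}^N\sigma_l,\qquad
R(\sigma)=\sum_{l=1}^N\sigma_l^2 .
\]
The base chain proposes each of the $2N$ changes of a single spin with
probability $\frac1{4N}$. Throughout,
\[
K\ge K_c=\frac3{2\log4}>1,\qquad c_1N\le M\le c_2N,
\]
where $c_1,c_2>0$ are fixed. The function $2+e^b-4Kb$ is strictly decreasing on
$[0,\log 4K]$ and has a unique zero $\beta_*$ there. We have $\beta_*\le\log4$,
with equality only for $K=K_c$. This is the critical inverse temperature, denoted
by $\beta_c^{(2)}(K)$ in \cite{EOT,EKLV}.

Let $\rho_{b,h}(\sigma)\propto e^{-bR(\sigma)+hS(\sigma)}$ be the product measure
with external field $h$. A Gaussian integration gives
\begin{equation}\label{HS}
\pi_b=\int_\R\rho_{b,h}\,\nu_b(h)\,dh,\qquad \nu_b(h)\propto e^{-NV_b(h)},\qquad
V_b(h)=\frac{h^2}{4bK}-\log\frac{e^b+2\cosh h}{e^b+2}.
\end{equation}
Under the joint law $\nu_b(h)\rho_{b,h}(\sigma)$, the field given $\sigma$ is
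normal with variance $2bK/N$. For $b=0$ we let $\nu_b$ be the point mass at $0$.
The following description of the even function $V_b$ is proved in Appendix B.

\begin{theorem}\label{shape}
Let $K\ge K_c$.
\begin{enumerate}
\item[(i)] If $0<b\le\beta_*$, then $V_b'>0$ on $(0,\infty)$ and
$V_b''\ge c(\beta_*-b)$ on $\R$, with $c=c(K)>0$.
\item[(ii)] If $b>\beta_*$, there are $0\le\theta_b<h_b<2bK$ such that $V_b'<0$
on $(\theta_b,h_b)$ and $V_b'>0$ on $(0,\theta_b)\cup(h_b,\infty)$. Moreover
$V_b''\ge V_b''(h_b)>0$ on $[h_b,\infty)$. The map $b\mapsto h_b$ is smooth and
tends to $0$ as $b\downarrow\beta_*$, and $\theta_b=0$ for $b\le\log4K$.
\item[(iii)] The function $v(b)=V_b(h_b)$ satisfies $v<0$ and $v'<0$ on
$(\beta_*,\infty)$.
\end{enumerate}
\end{theorem}

For large $b$ one has $\theta_b>0$, so there is a metastable mode at $0$ besides
the two phases $\pm h_b$. Our results include this range.

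Let $p=2$ if $K>K_c$ and $p=3$ if $K=K_c$, and put
\[
n_s(y)=\frac{e^{sy^2-y^{2p}}}{\int_\R e^{sx^2-x^{2p}}dx}.
\]
For $p=3$ we also put
\[
\omega(y)=\int_\R n_s(y)\,ds,\qquad \cJ=\int_0^\infty\frac{dy}{\omega(y)} .
\]
The absolute constant $\cJ$ is positive and finite by Lemma \ref{laplace} below.
Our main result is

\begin{theorem}\label{main}
Let $\beta>\beta_*$ and $N\to\infty$. If $K>K_c$, then
\[
\frac1{\Gap(QPQ)}=(1+o(1))\,\frac{4K-e^{\beta_*}}{K(4-e^{\beta_*})}
\Big(\frac\beta{\beta_*}-1\Big)\,MN^2\log N .
\]
If $K=K_c$, then
\[
\frac1{\Gap(QPQ)}=(1+o(1))\,\frac{16}{9}\,15^{2/3}\,(K_c-1)\,\cJ\,
(\beta-\log4)\,MN^{7/3}.
\]
\end{theorem}

Thus the relaxation time is of order $N^3\log N$ and $N^{10/3}$, respectively.
The proof, given in Section 4, also yields

\begin{corollary}\label{more}
The same asymptotics hold for $Q^nPQ^n$, for any sequence of integers
$n=n(N)\ge1$.
\end{corollary}

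In Section 5 we sharpen the rapid mixing result of \cite{EKLV} for Simulated
Tempering.

\begin{theorem}\label{ST}
For $K\ge K_c$ and $\beta>\beta_*$ we have
$\Gap(Q_\st P_\st Q_\st)\asymp N^{-3}$.
\end{theorem}

\begin{remark}
Like the theorems of \cite{EKLV}, these are statements about spectral gaps. Since
$\log(1/\min\pi)=O(N^2)$, they place the total variation mixing time of $QPQ$
between constant multiples of $\Gap(QPQ)^{-1}$ and $N^2\Gap(QPQ)^{-1}$, see
\cite[Chapter 12]{LPW}. We do not determine its exact order.
\end{remark}

\section{Proof of Theorem \ref{main}}

\subsection{The idea}
A replica forgets the sign of its magnetization only by visiting the critical
region. In the field variable, all temperatures together act like a wire with
conductance $\int\nu_b(h)\,db$ at the point $h$. This conductance is of order
$h^{2p-3}$ down to $h\approx N^{-1/(2p)}$, so the resistance $J_N$ of the wire is
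of order $\log N$ for $p=2$ and $N^{1/3}$ for $p=3$. We show that all other
contributions to the relaxation time are $O(N^3)$, whereas the wire contributes a
multiple of $MN^2J_N$.

To be precise, put
\[
r=\frac2{2+e^{\beta_*}}=\frac1{2K\beta_*},\qquad
A=\frac{r^2}2(4K-e^{\beta_*}),\qquad
D=\begin{cases}r^2(4-e^{\beta_*})/48,&p=2,\\ 1/3240,&p=3.\end{cases}
\]
The widths of the critical window in $h$ and in $b$, and the resistance, are
\[
\ell=(DN)^{-1/(2p)},\qquad \tau=\frac2{AN\ell^2},\qquad
J_N=\begin{cases}\frac A{16D}\log N,&p=2,\\[2pt]
\cJ\ell^2/\tau=\frac A2D^{-2/3}\cJ N^{1/3},&p=3.\end{cases}
\]
Inserting these values, both assertions of Theorem \ref{main} read
\begin{equation}\label{goal}
\Gap(QPQ)^{-1}=(1+o(1))\,\tfrac43\,r\,(\beta-\beta_*)\,MN^2J_N .
\end{equation}

From now on $N$ is large, $0\le b\le\beta$, $t=b-\beta_*$ and $\bar h=4\beta K$.
Note that $V_b'\ge1$ on $[\bar h,\infty)$. Constants $c,C>0$ may depend on
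$K,\beta,c_1,c_2$ and on auxiliary parameters such as $\eta,\eps,L$. They never
depend on $N$, on the temperature index or on the functions considered. The
constants in $O(\eta)$ do not depend on the auxiliary parameters. By $o_*(1)$ we
denote a quantity that tends to $0$ as $(N,b,h)\to(\infty,\beta_*,0)$.

We have $\delta|H|\le C$, and a spin update changes $H$ by at most $1+4K$. Hence
\begin{equation}\label{basic}
\pi_{b\pm\delta}\asymp\pi_b,\qquad T_b(\sigma,\sigma')\asymp1/N
\quad\text{if $\sigma,\sigma'$ differ in one spin}.
\end{equation}
In particular, swaps and temperature moves are accepted with probability at least
$c$.

\subsection{From the spins to the field}
For $b>\beta_*$ let $w_b=(NV_b''(h_b))^{-1/2}$. Primes on $h_b$ and $w_b$ denote
derivatives in $b$. The next lemma follows from Laplace's method and is proved in
Appendix B.

\begin{lemma}\label{laplace}\leavevmode
\begin{enumerate}
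\item[(a)] $\ell\,\nu_{\beta_*+s\tau}(y\ell)\to n_s(y)$, locally uniformly in
$(s,y)\in\R^2$.
\item[(b)] As $t\downarrow0$ we have $h_b^{2p-2}\sim At/(2pD)$,
$h_b'\sim h_b/((2p-2)t)$ and $v(b)=O(h_b^{2p})$. On $(\beta_*,\beta]$ we have
$|w_b'|\le Cw_b/t$ and $h_b/w_b\asymp(t/\tau)^{p/(2p-2)}$.
\item[(c)] For $t\ge\tau$ and $z\ge-h_b/w_b$ we have
$2w_b\nu_b(h_b+zw_b)\le Ce^{-cz^2}$. As $t/\tau\to\infty$, the left side
converges to the standard normal density, locally uniformly in $z$.
\item[(d)] For $t\le0$ and $x>0$ we have $\nu_b(|h|\ge x)\le e^{-cN|t|x^2}$.
\item[(e)] $\int x^2\nu_b(x)\,dx=o_*(1)$. If $b,b'\in[\beta_*/2,\beta]$,
$|b-b'|\le\delta$ and $|h|\le\bar h$, then $\nu_{b'}(h)/\nu_b(h)$ is bounded and
equals $1+o_*(1)$.
\item[(f)] For $p=3$, the function $\omega$ is finite, positive and continuous on
$(0,\infty)$, and $0<\cJ<\infty$.
\end{enumerate}
\end{lemma}

For $f:\Omega\to\R$ let
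\[
\Gamma_bf(\sigma)=\frac12\sum_{\sigma'}T_b(\sigma,\sigma')
(f(\sigma')-f(\sigma))^2,\qquad
\cE_b(f)=\cE_{T_b}(f)=\int\rho_{b,h}(\Gamma_bf)\,\nu_b(h)\,dh .
\]

\begin{lemma}\label{transfer}
Let $f,\tilde f:\Omega\to\R$, $G(h)=\rho_{b,h}(f)$ and $\rho=\rho_{b,h}$. Then
\begin{gather}
\Var_\rho f\le CN\rho(\Gamma_bf),\qquad G'(h)^2\le CN^2\rho(\Gamma_bf),
\label{crude}\\
G'(h)^2\le\big(\tfrac43r+o_*(1)\big)N^2\rho(\Gamma_bf),\label{sharp}\\
\big(\rho_{b+\delta,h}(\tilde f)-\rho(f)\big)^2
\le C\rho\big((\tilde f-f)^2+\Gamma_bf\big),\label{vertical}
\end{gather}
where the term $o_*(1)$ does not depend on $f$.
\end{lemma}

\begin{proof}
The first bound follows from the Efron-Stein inequality and \eqref{basic}. It
implies the second, because $G'(h)=\Cov_\rho(f,S)$ and $\Var_\rho S\le N$. The
density $\rho_{b+\delta,h}/\rho=e^{-\delta R}/\rho(e^{-\delta R})$ is bounded and
has variance at most $C\delta^2N\le C/N$. Together with the first bound this
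gives \eqref{vertical}.

For \eqref{sharp}, let $\mu$ be the law of one spin under $\rho$ and $m$ its
mean. For $\alpha\ne\alpha'$ in $\{-1,0,1\}$ put
$\lambda(\alpha,\alpha')=\frac14\min\{1,\mu(\alpha')/\mu(\alpha)\}$. Let $\zeta$
be the $\mu$-centered solution of
\[
\sum_{\alpha'\neq\alpha}\lambda(\alpha,\alpha')
(\zeta(\alpha)-\zeta(\alpha'))=\alpha-m .
\]
It depends continuously on $(b,h)$, and $\zeta(\alpha)=\frac43\alpha$ if $h=0$.
Therefore
\begin{equation}\label{zeta}
\frac12\sum_{\alpha\ne\alpha'}\mu(\alpha)\lambda(\alpha,\alpha')
(\zeta(\alpha')-\zeta(\alpha))^2
=\sum_\alpha\mu(\alpha)\zeta(\alpha)(\alpha-m)=\tfrac43r+o_*(1).
\end{equation}
Let $\sigma^{l,\alpha}$ be $\sigma$ with spin $l$ replaced by $\alpha$. Since
$\lambda$ is reversible for $\mu$,
\[
\Cov_\rho(f,S)=\frac12\,\rho\Big(\sum_l\sum_{\alpha\ne\sigma_l}
\lambda(\sigma_l,\alpha)(\zeta(\alpha)-\zeta(\sigma_l))
(f(\sigma^{l,\alpha})-f(\sigma))\Big).
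\]
By the Cauchy-Schwarz inequality, the square of this is at most
\[
\rho(\Gamma_bf)\cdot\frac N2\,\rho\Big(\sum_l\sum_{\alpha\ne\sigma_l}
\lambda(\sigma_l,\alpha)(\zeta(\alpha)-\zeta(\sigma_l))^2\,
\frac{\lambda(\sigma_l,\alpha)}{NT_b(\sigma,\sigma^{l,\alpha})}\Big).
\]
The last fraction is $1+O(|h|+|S|/N+1/N)$, and $\rho(|S|/N)=o_*(1)$. Now
\eqref{zeta} gives \eqref{sharp}.
\end{proof}

\subsection{A single temperature}
Write $G^\ev$ and $G^\od$ for the even and odd parts of a function $G$ on $\R$.
We call $f:\Omega\to\R$ even if $f(-\sigma)=f(\sigma)$. Passing to the even part
of $f$ increases neither $\cE_b(f)$ nor $\Var_{\pi_b}f$.

\begin{lemma}\label{onetemp}
Let $f:\Omega\to\R$ and $G(h)=\rho_{b,h}(f)$, and fix $L,\eps>0$.
\begin{enumerate}
\item[(a)] If $t\le L\tau$, then $\Var_{\pi_b}f\le CN^2\cE_b(f)$.
\item[(b)] If $t>0$, then
\[
\sqrt{\Var_{\pi_b}f}\le|G^\od(h_b)|
+\sqrt{2\theta_b\nu_b(0)}\,|G(0)-G^\ev(h_b)|+CN\sqrt{\cE_b(f)} .
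\]
\item[(c)] If $t\ge\eps$, then
$(\pi_{b-\delta}(f)-\pi_b(f))^2\le C\cE_b(f)+Ce^{-cN}\Var_{\pi_b}f$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{HS} and \eqref{crude},
\begin{equation}\label{split}
\Var_{\pi_b}f\le CN\cE_b(f)+\Var_{\nu_b}G,\qquad
\nu_b(G'^2)\le CN^2\cE_b(f).
\end{equation}

(a) The case $b=0$ is contained in \eqref{crude}. Let $b>0$ and $0\le x\le y$. If
$t\le0$, then $\nu_b(y)\le\nu_b(x)$. If $0<t\le L\tau$, then $\theta_b=0$, and so
$\nu_b(y)\le e^{N|v(b)|}\nu_b(x)\le C\nu_b(x)$ by Lemma \ref{laplace}(b). As
$V_b'\ge1$ beyond $\bar h$, in both cases $\nu_b(y)\le Ce^{-(y-x)}\nu_b(x)$.
Apply Lemma \ref{hardy} on both half-lines and use \eqref{split}.

(b) Let $G_*$ equal $G(0)$ on $(-\theta_b,\theta_b)$ and $G(\pm h_b)$ where
$\pm h>\theta_b$. On $[0,\theta_b]$ the density $\nu_b$ decreases away from $0$.
On $[\theta_b,h_b]$ and on $[h_b,\infty)$ it decreases away from $h_b$. Lemma
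\ref{hardy} on these intervals and their mirror images gives
$\nu_b((G-G_*)^2)\le C\nu_b(G'^2)$. Moreover,
\[
\nu_b\big((G_*-G^\ev(h_b))^2\big)
\le G^\od(h_b)^2+2\theta_b\nu_b(0)\,(G(0)-G^\ev(h_b))^2 .
\]
The claim follows from the triangle inequality and \eqref{split}.

(c) We may assume that $f$, and hence $G$, is even. Choose $\eps_1>0$ such that,
for all $b\in[\beta_*+\eps,\beta]$, we have $\eps_1<h_b$ and $V_b''\ge c$ on
$[h_b-\eps_1,h_b+\eps_1]$. By Lemma \ref{laplace}(c), the event
$\{||h|-h_b|\le\eps_1\}$ has probability at least $1-Ce^{-cN}$. Let $\bar\pi$ be
the law of $\sigma$ given this event. From \eqref{crude} and \eqref{BL} we obtain
\[
\Var_{\bar\pi}f\le CN\cE_b(f)\qquad\text{for every even }f .
\]
The density $\Theta=\pi_{b-\delta}/\pi_b$ is even and bounded, and
$\Gamma_b\Theta\le C\delta^2$. Thus $\Var_{\bar\pi}\Theta\le C/N$. Add a constant
to $f$ so that $\bar\pi(f)=0$. Then $\pi_b(f^2)\le3\Var_{\pi_b}f$, because
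$\bar\pi\le2\pi_b$. Splitting according to the above event,
\[
|\pi_b(f(\Theta-1))|\le|\Cov_{\bar\pi}(f,\Theta)|+Ce^{-cN}\sqrt{\pi_b(f^2)},
\]
and (c) follows.
\end{proof}

\subsection{A single replica}
Let $j_0$ be the largest index with $\beta_{j_0}\le\beta_*-N^{-1/3}$, and note
that $\tau=o(N^{-1/3})$. In this subsection $i$ is an index with
$\beta_i>\beta_*$, and $u_{j_0},\dots,u_i$ are arbitrary functions on $\Omega$.
Put $G_j(h)=\rho_{j,h}(u_j)$ and
\[
\dd_j=\cE_j(u_j),\qquad \ee_j=\dd_j+\pi_j\big((u_{j+1}-u_j)^2\big),\qquad
\dd=\sum_{j=j_0}^i\dd_j,\qquad \ee=\sum_{j=j_0}^i\ee_j,
\]
with the convention $\ee_i=\dd_i$. We estimate the first two terms in Lemma
\ref{onetemp}(b), beginning with the contribution of the metastable mode.

\begin{lemma}\label{trap}
$\displaystyle\theta_i\,\nu_i(0)\big(G_i(0)-G_i^\ev(h_i)\big)^2
\le C\sqrt N\sum_{j=j_0}^i e^{-c(i-j)}\ee_j$.
\end{lemma}

\begin{proof}
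We may assume $\beta_i>\log4K$, since otherwise $\theta_i=0$. Let $k$ be the
largest index with $\beta_k\le\frac12(\beta_*+\log4K)$. Then $\theta_k=0$ and
$i-k\asymp N$. For $k\le j\le i$, Lemma \ref{laplace}(c) gives
\[
\nu_j(h)\asymp\sqrt N\,e^{-N(V_j(h)-v(\beta_j))}.
\]
The density of the field given $\sigma$ is at most $C\sqrt N$, which means that
$\nu_j(h)\rho_{j,h}\le C\sqrt N\pi_j$. Hence \eqref{crude} and \eqref{vertical}
show that $|G_j'(h)|/N$ and, for $j<i$, also $|G_{j+1}(h)-G_j(h)|$ are at most
\[
C\sqrt{\ee_j}\;e^{N(V_j(h)-v(\beta_j))/2}.
\]
We apply this along $h=0$ from $i$ down to $k$, then at the index $k$ from $0$ to
$\pm h_k$, and then along $\pm h_j$ back up to $i$. Since $V_j(0)=0$, $V_k\le0$
on $[0,h_k]$ and $|h_{j+1}-h_j|\le C/N$, we get
\[
|G_i(0)-G_i(\pm h_i)|\le C\sum_{j=k}^{i}e^{-Nv(\beta_j)/2}\sqrt{\ee_j}
+CNe^{-Nv(\beta_k)/2}\sqrt{\ee_k}+C\sum_{j=k}^i\sqrt{\ee_j}.
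\]
The last sum is dominated by the first, as $v<0$. Multiply by
$\sqrt{\nu_i(0)}\asymp N^{1/4}e^{Nv(\beta_i)/2}$. By Theorem \ref{shape}(iii),
$N(v(\beta_i)-v(\beta_j))\le-c(i-j)$. The factor $N$ in the middle term can be
absorbed because $i-k\asymp N$. So the product is at most
$CN^{1/4}\sum_je^{-c(i-j)}\sqrt{\ee_j}$, and the Cauchy-Schwarz inequality
finishes the proof.
\end{proof}

The next lemma produces the leading term.

\begin{lemma}\label{sign}
For every small $\eta>0$ there are $L_1$ and $C$ such that, for large $N$ and
$\beta_i\ge\beta_*+L_1\tau$,
\[
|G_i^\od(h_i)|\le(1+O(\eta))\sqrt{\tfrac23rN^2\delta J_N\,\dd}
+C\sqrt{N\ee}+CN\sqrt{\dd_i}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.}
On $\mathcal B=[\beta_{j_0},\beta_i]\times[0,\bar h]$ define $W(b,h)$ by
$W(\beta_j,h)=G_j^\od(h)$ and linear interpolation in $b$. Then $W(b,0)=0$. By
\eqref{crude}, \eqref{vertical} and Lemma \ref{laplace}(e),
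\begin{equation}\label{energy}
\iint_{\mathcal B}\big((\partial_hW)^2+(\partial_bW)^2\big)\nu_b(h)\,dh\,db
\le C(N^2\delta+\delta^{-1})\ee\le CN\ee .
\end{equation}
Let $\mathcal U=\mathcal B\cap\{|t|\le\eps,\ h\le\eps\}$. By convexity,
$(\partial_hW)^2$ is at most the linear interpolation of the functions
$((G_j^\od)')^2$. By symmetry,
$2\int_0^\eps((G_j^\od)')^2\nu_j\le\int_{-\eps}^\eps G_j'^2\nu_j$. So by
\eqref{sharp} and Lemma \ref{laplace}(e) we can fix $\eps>0$ such that
\begin{equation}\label{X}
X^2:=\iint_{\mathcal U}(\partial_hW)^2\nu_b(h)\,dh\,db
\le(1+\eta)\tfrac23rN^2\delta\,\dd .
\end{equation}

\emph{Step 2: from $\beta_i$ to the critical window.}
Let $\varphi$ be the standard normal density, restricted to $[-z_0,z_0]$ and
normalized, where $z_0$ is so large that the normalizing factor is at most
$1+\eta$. Choose $\eps'\le\eps$ such that, for $0<t\le\eps'$, we have
$2h_b\le\eps$ and the two asymptotic equivalences in Lemma \ref{laplace}(b) hold
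up to factors $1\pm\eta$. By Lemma \ref{laplace}(b) and (c), for all sufficiently
large $L$, all $t\ge L\tau$ and $|z|\le z_0$,
\begin{equation}\label{tube}
z_0w_b\le h_b,\qquad z_0|w_b'|\le\eta h_b/t,\qquad
\varphi(z)\le2(1+2\eta)\,w_b\,\nu_b(h_b+zw_b).
\end{equation}
We will take $L_1\ge L$. For $\beta_*+L\tau\le b\le\beta_i$ let
\[
\Phi(b)=\int\varphi(z)\,W(b,h_b+zw_b)\,dz .
\]
Since $\nu_i\ge c/w_i$ on $[h_i-z_0w_i,h_i+z_0w_i]$ and $w_i\le C$, we have
\begin{equation}\label{end}
|\Phi(\beta_i)-G_i^\od(h_i)|\le Cw_i\sqrt{\nu_i(G_i'^2)}\le CN\sqrt{\dd_i}.
\end{equation}
Put $\kappa_b=|h_b'|+z_0|w_b'|$. Differentiating $\Phi$ and using Jensen's
inequality and \eqref{tube},
\[
|\Phi'(b)|\le\kappa_b\Big(2(1+2\eta)\int_0^{2h_b}(\partial_hW)^2\nu_b\,dh
\Big)^{1/2}+C\Big(\int_0^{2h_b}(\partial_bW)^2\nu_b\,dh\Big)^{1/2}.
\]
We integrate in $b$ and apply the Cauchy-Schwarz inequality. For $t\le\eps'$ the
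first term involves only points of $\mathcal U$. For $t>\eps'$ the factor
$\kappa_b$ is bounded. For this part, and for the second term, we use
\eqref{energy}. This gives
\begin{equation}\label{tail}
|\Phi(\beta_i)-\Phi(\beta_*+L\tau)|\le\sqrt{J'}X+C\sqrt{N\ee},\qquad
J'=2(1+2\eta)\int_{L\tau}^{\eps'}\kappa_b^2\,dt .
\end{equation}
If $p=2$, then $\kappa_b^2\le(1+O(\eta))A/(16Dt)$ in this integral and
$\tau\asymp N^{-1/2}$. Hence $J'\le(1+O(\eta))J_N$. If $p=3$, then
$\kappa_b^2\le C_0t^{-3/2}$ with an absolute constant $C_0$, and
$\tau^{-1/2}\asymp J_N$. In that case we fix $L$ so large that $J'\le\eta^2J_N$.

\emph{Step 3: the critical window.}
At $t=L\tau$ we have $h_b\asymp w_b\asymp\ell$. Fix $L_2$ such that
$2h_b\le L_2\ell$ there, and put $\omega_1(y)=\int_{-L_1}^{L_1}n_s(y)\,ds$. If
$p=2$, take $L_1=L$. If $p=3$, dominated convergence allows us to take
$L_1\ge L$ with $\int_0^{L_2}dy/\omega_1(y)\le(1+\eta)\cJ$.

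Let $\widetilde W(s,y)=W(\beta_*+s\tau,y\ell)$ on $[-L_1,L_1]\times[0,L_2]$. For
large $N$ this rectangle corresponds to a subset of $\mathcal U$. By Lemma
\ref{laplace}(a) and \eqref{energy},
\[
\iint(\partial_y\widetilde W)^2n_s(y)\,ds\,dy\le(1+\eta)\frac{\ell^2}\tau X^2,
\qquad
\iint(\partial_s\widetilde W)^2\,ds\,dy\le C\tau N\ee .
\]
In particular $\osc(y)=\int|\partial_s\widetilde W(s,y)|\,ds$ satisfies
$\int_0^{L_2}\osc(y)\,dy\le C\sqrt{N\ee}$.

Put $q(s,y)=n_s(y)/\omega_1(y)$ and $\overline W(y)=\int q\,\widetilde W\,ds$.
Then $\overline W(0)=0$. Since $\int q\,ds=1$ and $\int\partial_yq\,ds=0$,
\[
|\widetilde W(s,y)-\overline W(y)|\le\osc(y),\qquad
|\overline W'(y)|\le\int q\,|\partial_y\widetilde W|\,ds+C\osc(y).
\]
We integrate the second inequality in $y$ and apply the Cauchy-Schwarz
inequality, using $\iint q^2/n_s\,ds\,dy=\int_0^{L_2}dy/\omega_1$. This gives
\[
\sup_{[0,L_2]}|\overline W|\le\sqrt{J''}X+C\sqrt{N\ee},\qquad
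J''=(1+\eta)\frac{\ell^2}\tau\int_0^{L_2}\frac{dy}{\omega_1(y)} .
\]
Now $\Phi(\beta_*+L\tau)$ is the average of $\widetilde W(L,\cdot)$ with respect
to a probability density on $[0,L_2]$ that is bounded uniformly in $N$. Therefore
\begin{equation}\label{window}
|\Phi(\beta_*+L\tau)|\le\sup|\overline W|+C\int_0^{L_2}\osc(y)\,dy
\le\sqrt{J''}X+C\sqrt{N\ee}.
\end{equation}
If $p=2$, then $J''$ is bounded. If $p=3$, then $J''\le(1+\eta)^2J_N$. In both
cases $\sqrt{J'}+\sqrt{J''}\le(1+O(\eta))\sqrt{J_N}$. Adding \eqref{end},
\eqref{tail} and \eqref{window} and inserting \eqref{X} proves the lemma.
\end{proof}

We use Lemma \ref{onetemp}(a) if $\beta_i<\beta_*+L_1\tau$, and Lemmas
\ref{onetemp}(b), \ref{trap} and \ref{sign} otherwise. For all $i$ with
$\beta_i>\beta_*$ this yields
\begin{equation}\label{onereplica}
\Var_{\pi_i}u_i\le(1+O(\eta))\,\tfrac23rN^2\delta J_N\,\dd+CN\ee+CN^2\dd_i .
\end{equation}

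\subsection{The lower bound on the gap}
Let $F:\Omega^{M+1}\to\R$. Let $\cD_j$ be the Dirichlet form $\cE_j$ of $F$ as a
function of $x_j$, averaged over the other coordinates under $\pi$. Let
$\cS_j=\sum_x\pi(x)(F((j,j+1)x)-F(x))^2$ for $j<M$, and $\cS_M=0$. Then
\begin{equation}\label{forms}
\cE_P(F)=\frac1{2(M+1)}\sum_j\cD_j,\qquad \cE_Q(F)\ge\frac cM\sum_j\cS_j .
\end{equation}
By orthogonality of martingale increments,
\begin{equation}\label{mart}
\Var_\pi F=\sum_{i=0}^M\E\Var_{\pi_i}F_i,\qquad
F_i(\sigma)=\pi(F\mid x_i=\sigma,\,x_{i+1},\dots,x_M),
\end{equation}
where $\E$ averages over $x_{i+1},\dots,x_M$. If $\beta_i\le\beta_*$, the $i$-th
term is at most $CN^2\cD_i$ by Lemma \ref{onetemp}(a) and Jensen's inequality.

Now fix $i$ with $\beta_i>\beta_*$. We extend $F_i$ to a family
$u_{j_0},\dots,u_i$ by moving replica $i$ down the ladder. Near $\beta_*$ the
replicas that it passes keep their old distributions. Away from $\beta_*$ they
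are given the distributions of their new positions.

Let $\eps>0$ be small, and let $k$ be the largest index with $k\le i$ and
$\beta_k\le\beta_*+\eps$. For $j_0\le j\le i$, let $u_j(\sigma)$ be the
expectation of $F$ when $x_j=\sigma$, the coordinates $x_{i+1},\dots,x_M$ are
fixed, and the remaining coordinates are independent with
\[
x_l\sim\pi_{l-1}\quad\text{if }j<l\le k,\qquad x_l\sim\pi_l\quad\text{otherwise}.
\]
Thus $u_i=F_i$. For $j<k$, the density of this law with respect to the stationary
law of the same coordinates has second moment
\begin{equation}\label{telescope}
\prod_{l=j+1}^k\frac{Z_lZ_{l-2}}{Z_{l-1}^2}=\frac{Z_k/Z_{k-1}}{Z_j/Z_{j-1}}
\le\exp\big(\delta(\pi_k(H)-\pi_{j-1}(H))\big).
\end{equation}
The inequality holds by convexity of $\log Z$. Lemma \ref{laplace}(e) and the law
of large numbers under $\rho_{b,h}$ give $\pi_b(H)/N=-r+o_*(1)$. So we can fix
$\eps$, independently of $i$ and $j$, such that \eqref{telescope} is at most
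$1+\eta$. The Cauchy-Schwarz inequality, or Jensen's inequality if $j\ge k$, then
shows
\begin{equation}\label{dj}
\E\dd_j\le(1+\eta)\cD_j\quad(j_0\le j\le i),\qquad \E\dd_i\le\cD_i .
\end{equation}

Next we claim that, for $j_0\le j<i$,
\begin{equation}\label{sj}
\E\,\pi_j\big((u_{j+1}-u_j)^2\big)\le C\cS_j+C\cD_{j+1}+Ce^{-cN}\Var_\pi F .
\end{equation}
If $j<k$, the law that defines $u_{j+1}(\sigma)$ is the image under $(j,j+1)$ of
the law that defines $u_j(\sigma)$. So the left side is at most $(1+\eta)\cS_j$,
again by \eqref{telescope}. If $j\ge k$, let $\bar F(x_j,x_{j+1})$ be $F$ with
the other coordinates of index at most $i$ integrated out under $\pi$. Then
\[
u_{j+1}(\sigma)-u_j(\sigma)=\sum_{\sigma'}\pi_j(\sigma')
\big(\bar F(\sigma',\sigma)-\bar F(\sigma,\sigma')\big)
+(\pi_j-\pi_{j+1})\big(\bar F(\sigma,\cdot)\big).
\]
The first term contributes at most $C\cS_j$, since $\pi_j\le C\pi_{j+1}$. As
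$\beta_{j+1}>\beta_*+\eps$, Lemma \ref{onetemp}(c) applies to the second term.
By Jensen's inequality it contributes at most
$C\cD_{j+1}+Ce^{-cN}\Var_\pi F$. This proves \eqref{sj}.

We insert \eqref{dj} and \eqref{sj} into \eqref{onereplica} and sum over $i$.
There are at most $(\beta-\beta_*)/\delta+1$ indices with $\beta_i>\beta_*$. So
\eqref{mart} gives
\begin{multline*}
\Var_\pi F\le(1+O(\eta))\,\tfrac23r(\beta-\beta_*)N^2J_N\sum_j\cD_j\\
+CN^2\sum_j(\cD_j+\cS_j)+CN^3e^{-cN}\Var_\pi F .
\end{multline*}
Since $J_N\to\infty$, it follows from \eqref{forms} that for large $N$
\begin{equation}\label{poincare}
\Var_\pi F\le(1+O(\eta))\,\tfrac43r(\beta-\beta_*)MN^2J_N\,
\big(\cE_P(F)+\cE_Q(F)\big).
\end{equation}
As $\eta$ is arbitrary, Lemma \ref{sandwich} gives the inequality ``$\le$'' in
\eqref{goal}.

\subsection{The upper bound on the gap}
Our test function is a smoothed sum of the signs of the replicas. Fix a small
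$\eta>0$ and define
\begin{align*}
I&=[N^{-1/4+\eta},N^{-\eta}],&\psi(h)&=\frac A{4Dh}&&\text{if }p=2,\\
I&=[\eta\ell,\ell/\eta],&\psi(h)&=\frac\ell{\tau\,\omega(h/\ell)}&&\text{if }p=3.
\end{align*}
Let $\Lambda=\int_I\psi$. The ratio $\Lambda/J_N$ does not depend on $N$ and
tends to $1$ as $\eta\to0$. Let $\Psi$ be the continuous odd function with
$\Psi'=\psi\mathbf 1_I/\Lambda$ on $(0,\infty)$, and set
\[
g(\sigma)=\Psi\Big(\frac{S(\sigma)}{rN}\Big),\qquad F(x)=\sum_{j=0}^Mg(x_j).
\]
Since $QF=F$ and $\pi_j(g)=0$,
\begin{equation}\label{rayleigh}
\Gap(QPQ)\le\frac{\cE_P(F)}{\Var_\pi F}
=\frac{\sum_j\cE_j(g)}{2(M+1)\sum_j\pi_j(g^2)} .
\end{equation}
We have $\max I\to0$. So if $t$ is bounded below by a positive constant, Lemma
\ref{laplace}(c) and the law of large numbers show that $\pi_b(|g|=1)\to1$
uniformly. Hence
\begin{equation}\label{denominator}
\sum_j\pi_j(g^2)\ge(1-o(1))(\beta-\beta_*)/\delta .
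\end{equation}

For the numerator we use
\begin{align*}
\Gamma_bg&\le\frac{\Gamma_bS}{r^2N^2}\,
\sup\Big\{\Psi'(y)^2:\Big|y-\frac S{rN}\Big|\le\frac2{rN}\Big\},\\
\Gamma_bS&=\frac{5R+2e^{-b}(N-R)}{8N}+O\Big(\frac{|S|+1}N\Big).
\end{align*}
Call an event negligible if its probability decays faster than every power of
$N$. Such events can be discarded, because $|g|\le1$. By Hoeffding's inequality
we may assume that, under $\rho_{b,h}$, both $S/N$ and $R/N$ are within
$N^{-1/3}=o(\min I)$ of their means. The mean of $S/N$ is
$m_b(h)=2\sinh h/(e^b+2\cosh h)$, and $|m_b(h)|\asymp\min\{|h|,1\}$. So
$\Gamma_bg\ne0$ requires $c\min I\le|h|\le C\max I$. For any fixed $\eps>0$, this
event is negligible if $|t|\ge\eps/2$, by Lemma \ref{laplace}(c) and (d).

For the remaining $b$ we have $m_b(h)=rh(1+o_*(1))$. Moreover $R/N=r+o_*(1)$ and
$2e^{-\beta_*}(1-r)=r$, so that $\Gamma_bS=\frac34r+o_*(1)$. Let
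$I'=[\frac12\min I,2\max I]$. Uniformly in $N$ and $h\in I'$, we have
$\psi(h')/\psi(h)\to1$ as $h'/h\to1$. For small $\eps$ it follows that, outside
the discarded events,
\[
\Gamma_bg\le\frac{3(1+\eta)}{4rN^2\Lambda^2}\,\psi(|h|)^2\,\mathbf 1_{I'}(|h|).
\]
Using Lemma \ref{laplace}(e) to replace the sum over $j$ by an integral, we
obtain
\begin{equation}\label{numerator}
\sum_j\cE_j(g)\le\frac{3(1+O(\eta))}{2rN^2\delta\Lambda^2}\,Y+O(N^{-3}),\qquad
Y=\int_{|t|\le\eps}\int_{I'}\psi(h)^2\nu_b(h)\,dh\,db .
\end{equation}

We claim that $Y\le(1+o(1))J_N$. Let $p=3$ and $t=s\tau$. Lemma
\ref{laplace}(b)--(d) shows that $\nu_b(I')\le Ce^{-c|s|}$. By Lemma
\ref{laplace}(a) and dominated convergence,
\[
\frac\tau{\ell^2}\,Y\longrightarrow
\int_\R\int_{\eta/2}^{2/\eta}\frac{n_s(y)}{\omega(y)^2}\,dy\,ds\le\cJ .
\]
Now let $p=2$, so that $\psi^2\le CN^{1/2-2\eta}$ on $I'$. By Lemma
\ref{laplace}(d), the range $t\le0$ contributes $O(N^{-4\eta})$ to $Y$. The range
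$0\le t\le N^{-1/2+\eta}$ contributes $O(N^{-\eta})$. For larger $t$ we have
$h_b/w_b\ge cN^\eta$, and hence $|h|=(1+o(1))h_b$ outside a negligible event. Put
$I''=[\frac14\min I,4\max I]$. Since $\nu_b$ gives mass $\frac12$ to
$(0,\infty)$ and $h_b'\sim\psi(h_b)/2$ as $t\downarrow0$,
\[
Y\le\big(\tfrac12+o(1)\big)\int_{\{b:\,h_b\in I''\}}\psi(h_b)^2\,db+o(1)
=(1+o(1))\int_{I''}\psi\le J_N .
\]
This proves the claim.

Combining \eqref{rayleigh}--\eqref{numerator},
\[
\Gap(QPQ)\le(1+O(\eta))\Big(\frac{J_N}\Lambda\Big)^2
\frac3{4r(\beta-\beta_*)MN^2J_N}.
\]
Letting $\eta\to0$ completes the proof of \eqref{goal} and of Theorem \ref{main}.

For Corollary \ref{more}, note that our test function satisfies $Q^nF=F$, and
that \eqref{poincare} remains true with $Q^n$ in place of $Q$, because
$\cE_{Q^n}\ge\cE_Q$. \qed

\section{Proof of Theorem \ref{ST}}

The function $(\sigma,j)\mapsto j$ has variance of order $M^2$. In one step it
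changes with probability $O(1/M)$, and by at most $2$. Hence
$\Gap(Q_\st P_\st Q_\st)\le CN^{-3}$.

For the converse let $u(\sigma,j)=u_j(\sigma)$ be arbitrary, and now put
\[
\dd=\sum_{j=0}^M\cE_j(u_j),\qquad
\mathsf s_j=\pi_j\big((u_{j+1}-u_j)^2\big),\qquad
\mathsf s=\sum_{j=0}^{M-1}\mathsf s_j .
\]
By \eqref{basic}, $\cE_{P_\st}(u)+\cE_{Q_\st}(u)\asymp\dd/N+\mathsf s/N^2$. By
Lemma \ref{sandwich} it suffices to prove $\Var u\le C(N^2\dd+N\mathsf s)$. Lemma
\ref{onetemp}(a) and \eqref{onereplica} give this bound for each
$\Var_{\pi_i}u_i$. It remains to prove it for $(\pi_i(u_i)-\pi_0(u_0))^2$.

Here we may replace all $u_j$ by their even parts. Then the first term in Lemma
\ref{onetemp}(b) vanishes, and Lemmas \ref{onetemp} and \ref{trap} give
\[
\sum_j\Var_{\pi_j}u_j\le CN^2\dd+C\sqrt N\,\mathsf s .
\]
Let $\chi_j^2=\Var_{\pi_j}(\pi_{j+1}/\pi_j)=Z_{j+2}Z_j/Z_{j+1}^2-1$. As in
\eqref{telescope} the product of the $1+\chi_j^2$ telescopes, so that
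$\sum_j\chi_j^2\le\prod_j(1+\chi_j^2)\le C$. Finally,
\[
|\pi_{j+1}(u_{j+1})-\pi_j(u_j)|
\le C\sqrt{\mathsf s_j}+\chi_j\sqrt{\Var_{\pi_j}u_j}.
\]
Summing over $j$ and applying the Cauchy-Schwarz inequality gives the required
bound. \qed

\appendix

\section{General preparations}

We use two classical variance bounds. The Efron-Stein inequality \cite{ES} states
that the variance of a function under a product measure is at most the sum of its
expected variances in the single coordinates. By the Brascamp-Lieb inequality
\cite{BL}, a probability measure $\mu$ with density $e^{-U}$ on an interval,
where $U''\ge\kappa>0$, satisfies
\begin{equation}\label{BL}
\Var_\mu G\le\kappa^{-1}\mu(G'^2).
\end{equation}
The next lemma is an elementary form of Hardy's inequality.

\begin{lemma}\label{hardy}
Let $\mu$ be a positive continuous function on an interval with endpoint $x_0$.
Assume that $\mu(y)\le Be^{-|y-x|}\mu(x)$ whenever $x$ lies between $x_0$ and
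$y$. Then $\int(G-G(x_0))^2\mu\le4B\int G'^2\mu$ for all $G\in C^1$.
\end{lemma}

\begin{proof}
We may assume that $x_0$ is the left endpoint. Then
\[
|G(y)-G(x_0)|\sqrt{\mu(y)}
\le\sqrt B\int_{x_0}^ye^{-(y-x)/2}|G'(x)|\sqrt{\mu(x)}\,dx,
\]
and Young's convolution inequality applies.
\end{proof}

\begin{lemma}\label{sandwich}
Let $P$ and $Q$ be positive semidefinite Markov kernels on a finite set, both
reversible with respect to $\pi$. If $\Var_\pi f\le B(\cE_P(f)+\cE_Q(f))$ for all
$f$, then $\Gap(QPQ)\ge1/(1+B)$.
\end{lemma}

\begin{proof}
Let $\gamma=\Gap(QPQ)$, and let $f$ be a centered eigenfunction of $QPQ$ with
norm $1$ and eigenvalue $1-\gamma$. Since $0\le Q\le1$, we have
$1-Q^2\ge Q(1-Q)Q$. Thus
\[
\gamma=\langle f,(1-Q^2)f\rangle+\cE_P(Qf)\ge\cE_Q(Qf)+\cE_P(Qf)\ge\|Qf\|^2/B .
\]
Moreover $\|Qf\|^2\ge\langle Qf,PQf\rangle=1-\gamma$.
\end{proof}

\section{Analysis of $V_b$}

\begin{proof}[Proof of Theorem \ref{shape}]
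With $a=e^b/2$ we have $m_b(h)=\sinh h/(a+\cosh h)$ and
\begin{gather*}
V_b'(h)=\frac h{2bK}-m_b(h),\qquad V_b''(0)=\frac{2+e^b-4Kb}{2bK(2+e^b)},\\
V_b'''(h)=\frac{(a\cosh h+2-a^2)\sinh h}{(a+\cosh h)^3}.
\end{gather*}
If $b\le\log4$, then $a\le2$ and $V_b'''>0$ on $(0,\infty)$. For $b\le\beta_*$ we
also have $2+e^b-4Kb\ge(4K-e^{\beta_*})(\beta_*-b)$. This proves (i).

For any $b$, the function $V_b'''$ is either positive on $(0,\infty)$ or changes
sign once, from negative to positive. The function $\Delta=hV_b''-V_b'$ satisfies
$\Delta(0)=0$, $\Delta'=hV_b'''$ and $\Delta(\infty)=1$. So there is
$h^\circ\ge0$ such that $\Delta<0$ on $(0,h^\circ)$, while $\Delta>0$ and
$V_b'''>0$ on $(h^\circ,\infty)$. Since $(V_b'/h)'=\Delta/h^2$, the function
$V_b'/h$ strictly decreases up to $h^\circ$ and then strictly increases to
$1/(2bK)$.

Consequently, if $V_b'$ is negative somewhere on $(0,\infty)$, it has the sign
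pattern stated in (ii), with $h_b>h^\circ$. Then
$V_b''\ge V_b''(h_b)=\Delta(h_b)/h_b>0$ on $[h_b,\infty)$, and
$h_b=2bKm_b(h_b)<2bK$. For $\beta_*<b\le\log4K$ this applies with $\theta_b=0$,
because $V_b''(0)<0$.

Now let $a>2$, and define $\hat h>0$ by $\cosh\hat h=a^2-a-1$. We show that
$V_b'(\hat h)<0$. One computes $\hat m:=m_b(\hat h)=\sqrt{a(a-2)/(a^2-1)}$. The
function
\[
f(a)=-2bKV_b'(\hat h)=2K\log(2a)\,\hat m-\hat h
\]
tends to $0$ as $a\downarrow2$, and
\[
(a^2-1)\,\hat m\,f'(a)=2K(a-2)-(2a-1)+2K\log(2a)\,\frac{a^2-a+1}{a^2-1}.
\]
Since $K>1$, we have $2K(a-2)-(2a-1)>-3$. The last term is at least $3$, because
$K\ge K_c$ gives
\[
2K\log(2a)\ge3+2\log\frac a2\ge3+\frac{2(a-2)}a
\ge3+\frac{3(a-2)}{a^2-a+1}=\frac{3(a^2-1)}{a^2-a+1}.
\]
Hence $f'>0$ and $f>0$. So $h_b$ exists for all $b>\beta_*$, and
\begin{equation}\label{cosh}
\cosh h_b>a^2-a-1 ,
\end{equation}
an inequality that is trivial for $a\le2$. The point $h_b$ is the only positive
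zero of $V_b'$ at which $V_b''>0$, so it is smooth in $b$ by the implicit
function theorem. As $b\downarrow\beta_*$, its limit points are zeros of
$V_{\beta_*}'$, so $h_b\to0$. This proves (ii).

Finally,
\begin{equation}\label{db}
\partial_bV_b(h)=-\frac{h^2}{4b^2K}+\frac{a(\cosh h-1)}{(a+1)(a+\cosh h)} .
\end{equation}
At $h=h_b$ the first term equals $-Km_b(h_b)^2$. Therefore
\[
v'(b)=-\frac{(\cosh h_b-1)\,\big[K(a+1)(\cosh h_b+1)-a(a+\cosh h_b)\big]}
{(a+1)(a+\cosh h_b)^2}.
\]
As $K>1$, the square bracket exceeds $\cosh h_b+a+1-a^2$, which is positive by
\eqref{cosh}. Together with $v(\beta_*+)=0$ this proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{laplace}]
With $r_b=2/(2+e^b)$, the logarithm in \eqref{HS} equals
\[
\frac{r_b}2h^2+\frac{r_b-3r_b^2}{24}h^4
+\frac{r_b-15r_b^2+30r_b^3}{720}h^6+O(h^8).
\]
For $K=K_c$ we have $r=1/3$. In both cases we obtain
\begin{equation}\label{taylor}
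V_b(h)=-\tfrac12Ath^2+Dh^{2p}+O(t^2h^2+|t|h^4+h^{2p+2}).
\end{equation}
This expansion may be differentiated, since $V$ is analytic in $(t,h^2)$. By
\eqref{db}, $|\partial_bV_b(h)|\le Ch^2$ for all $h\in\R$ and
$b\in[\beta_*/2,\beta]$.

(a) By \eqref{taylor}, $NV_{\beta_*+s\tau}(y\ell)\to y^{2p}-sy^2$ locally
uniformly. We have $V_{\beta_*}(h)\ge c\min\{h^{2p},h^2\}$ and
$|V_b(h)-V_{\beta_*}(h)|\le C|t|h^2$. So
$NV_{\beta_*+s\tau}(y\ell)\ge y^2-C$ for bounded $s$ and large $N$, and the
normalizing constants converge as well.

(b) Insert \eqref{taylor} into $V_b'(h_b)=0$ and use $h_b\to0$. This gives
$h_b^{2p-2}\sim At/(2pD)$, and then
\[
v(b)=O(h_b^{2p}),\qquad V_b''(h_b)\sim(2p-2)At,\qquad
h_b'=-\frac{(\partial_bV_b')(h_b)}{V_b''(h_b)}\sim\frac{h_b}{(2p-2)t}.
\]
Also $V_b'''(h_b)=O(t/h_b)$, so $b\mapsto V_b''(h_b)$ has a bounded derivative.
Hence $w_b\asymp(Nt)^{-1/2}$ and $|w_b'|\le Cw_b/t$. The last assertion follows
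from $\tau\asymp N^{-(p-1)/p}$.

(c) Let $U_b(y)=h_b^{-2p}(V_b(yh_b)-v(b))$. As $t\downarrow0$, it converges in
$C^3[0,2]$ to $D(y^{2p}-py^2+p-1)$. So $(U_b)$ extends to a continuous family
indexed by $[\beta_*,\beta]$. Each member is positive on $[0,1)$ and has a
nondegenerate minimum with value $0$ at $y=1$. By compactness on $[0,1]$, and by
Theorem \ref{shape}(ii) on $[1,\infty)$, we get $U_b(y)\ge c(y-1)^2$ for all
$y\ge0$. It follows that $N(V_b(h_b+zw_b)-v(b))$ is at least $cz^2$ for
$z\ge-h_b/w_b$, and that it equals $z^2/2+O(|z|^3w_b/h_b)$ for $|z|\le h_b/w_b$.
By (b), the ratio $h_b/w_b$ is bounded below for $t\ge\tau$ and diverges with
$t/\tau$. Now (c) follows by normalizing and using dominated convergence.

(d) For $h,x\ge0$, Theorem \ref{shape}(i) gives $V_b(h+x)\ge V_b(h)+c|t|x^2$.
Exponentiate and integrate over $h\ge0$.

(e) We have $V_b(h)\ge h^2/(4\beta K)-|h|$ and $V_b(0)=0$. As $b\to\beta_*$,
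$V_b$ converges locally uniformly to $V_{\beta_*}$, which has its unique minimum
at $0$. So the second moment of $\nu_b$ is bounded for $b\in[\beta_*/2,\beta]$
and is $o_*(1)$. The rest follows from
\[
|\partial_b\log\nu_b(h)|=N\,|\partial_bV_b(h)-\nu_b(\partial_bV_b)|
\le CN\Big(h^2+\int x^2\nu_b(x)\,dx\Big).
\]

(f) Let $y$ range over a compact subset of $(0,\infty)$. The denominator of $n_s$
is at least $c(1+|s|)^{-1/2}$ for $s\le0$, and at least $ce^{s(y+1)^2}$ for
$s\ge0$. Thus $n_s(y)\le Ce^{-c|s|}$. So $\omega$ is finite, positive and
continuous, and $\cJ>0$. Near $0$, the function $\omega$ is bounded below by a
positive constant. For $s\ge1$ let $y_s=(s/3)^{1/4}$. The argument for (c),
applied to $y^6-sy^2$, gives $n_s(y)\ge cy_s^2$ for $|y-y_s|\le y_s^{-2}$. For
large $y$ this applies to all $s$ with $|s-3y^4|\le y$. Hence
$\omega(y)\ge cy^3$, and $\cJ<\infty$.
\end{proof}

\end{document}
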